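# The Query Complexity of Goal-Oriented Data Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented data discovery searches $n$ candidate augmentations by running a black-box task on augmented tables. Existing guarantees that use far fewer than $n$ runs depend on the data, for example on informative profiles or on there being few relevant columns. We show that tasks which fit a norm-bounded combination of simple predictors need no such assumption, and we classify their query complexity by the regularity of the score.

The goal is a constant number of augmentations whose utility is within $\epsilon$ of that of the entire repository. For smooth scores, $O(\log^2 n)$ queries suffice, with arbitrarily correlated columns and without submodularity or convexity. Polylogarithmically many queries also suffice for convex Lipschitz losses. For general Lipschitz scores the complexity is $\exp(\Theta(\log^{2/3}n))$. For every Hölder exponent below one, exhaustive search is optimal up to a constant in the exponent.

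## I. Introduction

A table that predicts its target poorly can often be repaired by joining a few columns from a data lake. The lake may offer millions of columns, and the only reliable judge of a choice is the downstream task, which is expensive to run.

Galhotra, Gong and Castro Fernandez [1] proposed letting the task drive the search. Their system, METAM, treats it as a black box, and their analysis aims at a good solution after $O(\log n)$ queries. The analysis needs data profiles that predict utility, and a utility that is close to submodular. With uninformative profiles, the bound becomes $O(nk)$ for a solution of size $k$. If two columns are useful only together, the approximation guarantee can be vacuous. Submodularity alone does not restore efficiency, since approximating the best $k$-set then takes $\tilde\Omega(n)$ queries [2].

This leaves a basic question: *for which tasks can utility feedback alone find a few good augmentations, on every repository, with far fewer than $n$ queries?*

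We answer it for **ensemble tasks**, which optimize a score over convex combinations of predictors that each read at most $r$ augmentations. Examples are $\ell_1$-constrained linear models and weighted ensembles of bounded-depth trees.

**Main Result.** Fix $r$, the regularity $\nu$ of the score, and a sufficiently small $\epsilon>0$. The number of queries needed to find $O(r\epsilon^{-2/\nu})$ augmentations within $\epsilon$ of the best utility of any set is as follows.

| Score | Query complexity | Theorems |
|---|---|---|
| Smooth, $1<\nu\le2$ | $(\log n)^{\Theta(1)}$, and $O(\log^2n)$ for $\nu=2$ | 3 |
| Lipschitz and concave | $(\log n)^{\Theta(1)}$ | 5 |
| Lipschitz, $\nu=1$ | $\exp\big(\Theta((\log n/\epsilon)^{2/3})\big)$ | 1, 4 |
| Hölder, $\nu<1$ | $n^{\Theta(\epsilon^{-2/\nu})}$ | 2 and Lemma 1 |

The second row assumes at most quasi-polynomially many base predictors.

**Smooth scores.** An optimal ensemble relies heavily on only a few columns. Deleting a small random fraction of the others causes a second-order loss, which is small enough to be paid until almost all columns are gone.

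**Lipschitz scores.** Here deletion causes a first-order loss. Searching over deletion rates still gives a subpolynomial algorithm, and we construct tasks on which its exponent is optimal. Concavity rules out these tasks: if random deletion hurts, then some single column has a detectable influence.

**Outline.** Section II defines the problem. Section III derives the properties used by the algorithms of Section IV. Section V proves the bounds, and Section VI discusses related work.

## II. Discovery for Ensemble Tasks

### A. Problem Definition

Let $V$ be the set of $n\ge3$ candidate augmentations.

**Definition 1 (Ensemble task).** An ensemble task consists of a finite family $\mathcal H$ of *base predictors* and a continuous *score* $\Psi:\operatorname{conv}\mathcal H\to[0,1]$. Each $h\in\mathcal H$ is a vector of norm at most 1 in a Hilbert space, labelled with the set $\sigma(h)\subseteq V$ of augmentations it reads. We require $|\sigma(h)|\le r$ for all $h$, and $\sigma(h)=\emptyset$ for at least one $h$. With $\mathcal H_S=\{h:\sigma(h)\subseteq S\}$, the utility of $S\subseteq V$ is
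$$u(S)=\max\{\Psi(f):f\in\operatorname{conv}\mathcal H_S\}.$$

**Definition 2 (Regularity).** The score has regularity $\nu\in(0,1]$ if $|\Psi(f')-\Psi(f)|\le\|f'-f\|^\nu$ for all $f,f'$. It has regularity $\nu\in(1,2]$ if there are vectors $\nabla\Psi(f)$ such that, for all $f,f'$,
$$|\Psi(f')-\Psi(f)-\langle\nabla\Psi(f),f'-f\rangle|\le\|f'-f\|^\nu .$$

A constant $L\ge1$ on the right-hand side is handled by dividing $\Psi$ and $\epsilon$ by $L$.

The utility is monotone, so $u(V)$ is its maximum. For $0<\epsilon\le1$, call $T$ *$\epsilon$-optimal* if $u(T)\ge u(V)-\epsilon$. Such a set meets every attainable utility threshold up to $\epsilon$.

**Problem.** Given the parameters and query access to $u$, return with probability at least $2/3$ an $\epsilon$-optimal set of size at most
$$k^*=r\lceil(2/\epsilon)^{2/\nu}\rceil .$$
A query reveals only the number $u(S)$. It reveals no weights, predictions or gradients.

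### B. Examples of Tasks

Identify a predictor with its predictions, under the root-mean-square norm. Taking the normalized columns, their negatives and zero as base predictors gives $\ell_1$-constrained linear models, with $r=1$. Decision trees of depth $d$ with $\pm1$ leaves give $r<2^d$. With polynomially many possible splits, they have $\log|\mathcal H|=O(2^d\log n)$.

Let the score be one minus a rescaled mean loss.

- Squared, logistic and sigmoid losses give $\nu=2$.
- Hinge and absolute losses give concave scores with $\nu=1$.
- The ramp loss gives a non-concave score with $\nu=1$.
- The loss $|f-y|^\nu$ with $\nu<1$ gives regularity $\nu$.

Raw accuracy and F-score are discontinuous and are not covered.

### C. Problem Discussion

Three examples explain the form of the problem. In each, $i^*$ is a uniformly random candidate, and the $e_i$ are orthonormal.

**Logarithmically many queries are necessary.** Take base predictors $0,e_1,\dots,e_n$ with $\sigma(0)=\emptyset$ and $\sigma(e_i)=\{i\}$, and let $\Psi(f)=f_{i^*}$. Then $u(S)=\mathbf 1[i^*\in S]$. A deterministic algorithm with $Q$ queries has at most $2^Q$ outputs, so success requires $2^Qk^*\ge2n/3$. This gives the lower bounds in the first two rows of the table.

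**The minimum size cannot be matched.** Replace the predictor $0$ by $e_0$, and use the concave score
$$\Psi(f)=1-\sum_{i\ne i^*}(f_i-1/m)_+^2,$$
which has $\nu=2$. Then $u(S)=1$ if $i^*\in S$ or $|S|\ge m$. Otherwise $u(S)$ depends only on $|S|$, and it is at most $1-1/(2m)$ when $|S|\le m/2-1$. Each query thus tests fewer than $m$ positions for $i^*$. For $\epsilon<1/(2m)$, returning at most $m/2-1$ augmentations takes $\Omega(n/m)$ queries, although one augmentation suffices.

**The norm bound cannot be dropped.** Consider unconstrained least squares on $m$ rows with target $e_m$. Take generic columns and scale their last coordinates down until any $m-1$ of them have $R^2<1/2$. Any $m$ of them still have $R^2=1$. Replace column $i^*$ by the target. As before, finding fewer than $m$ columns with $R^2\ge1/2$ takes $\Omega(n/m)$ queries.

## III. Deletion-Based Querying

### A. Baseline Techniques

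**Forward selection** uses $O(n/\epsilon)$ queries when $r=1$ and the score is concave with $\nu=2$ [3]. With interactions, it has to try $r$-tuples.

**Binary search** finds a minimal set that attains $u(V)$, at $O(\log n)$ queries per element [5]. This set can be all of $V$, as it is for $\Psi(f)=1-\|f\|^2$ with base predictors $e_0,\dots,e_n$.

**Exhaustive search** queries all sets of size at most $k^*$. It is correct by Lemma 1 below.

### B. Towards Efficient Querying

The following three properties hold for every ensemble task, whatever the data.

For a distribution $\mu$ on $\mathcal H$, the *load* of augmentation $i$ is $w_i=\mu\{h:i\in\sigma(h)\}$. Loads are at most 1 and sum to at most $r$.

Suppose $f=\sum_h\mu_hh$ is optimal for $S$. Then every $f'$ in the convex hull of the support of $\mu$ satisfies
$$\Psi(f')\ge u(S)-\|f'-f\|^\nu. \tag{1}$$
This is immediate for $\nu\le1$. For $\nu>1$, optimality gives $\langle\nabla\Psi(f),h-f\rangle\le0$ on $\mathcal H_S$. These numbers have $\mu$-average zero, so they vanish on the support of $\mu$, and (1) follows.

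**P1 (Small solutions exist).** This is Maurey's sampling argument [6].

**Lemma 1.** Every $S$ contains a set $T$ with $|T|\le k^*$ and $u(T)\ge u(S)-\epsilon/2$.

*Proof.* The mean $f'$ of $m=k^*/r$ independent samples from an optimal $\mu$ satisfies $\mathbb E\|f'-f\|^2\le1/m$. Apply (1) to an outcome that achieves this bound. ∎

**P2 (Lightly loaded augmentations can be deleted at random).**

**Lemma 2.** Let $\mu$ be any distribution on $\mathcal H$, with mean $f$. Delete each element of $U\subseteq V$ independently with probability $\delta\le1/(2r)$. Say that $h$ survives if no element of $\sigma(h)$ is deleted. Let $X$ be the distance from $f$ to the convex hull of the survivors in the support of $\mu$, with $X=2$ if there are none. Then
$$\mathbb EX\le12\Big(\delta\sum_{i\in U}w_i^2\Big)^{1/2}.$$

*Proof.* Put $Y_h=\mathbf 1[h\text{ survives}]/\Pr[h\text{ survives}]$, and let
$$Y=\sum_h\mu_hY_h,\qquad Z=\sum_h\mu_hY_h(h-f).$$
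Then $\mathbb EY=1$ and $\mathbb EZ=0$. If $j=|\sigma(h)\cap\sigma(h')\cap U|$, then
$$0\le\operatorname{Cov}(Y_h,Y_{h'})=(1-\delta)^{-j}-1\le2j\delta .$$
With $v=2\delta\sum_{i\in U}w_i^2$, it follows that $\operatorname{Var}Y\le v$ and $\mathbb E\|Z\|^2\le4v$.

When $Y>0$, the point $f+Z/Y$ is a convex combination of survivors. Hence $X\le2\|Z\|+2\cdot\mathbf 1[Y<1/2]$. Since $\Pr[Y<1/2]\le2\mathbb E|Y-1|\le2\sqrt v$, we obtain $\mathbb EX\le8\sqrt v$. ∎

**P3 (Loads cannot be large at every scale).** Sort the loads in decreasing order, pad them with zeros, and put $\tau(k)=(\sum_{i>k}w_i^2)^{1/2}$. The next estimate is classical in approximation theory [7].

**Lemma 3.** We have $\sqrt k\,\tau(k)\le r$. If $k_j=2^jm$ for a positive integer $m$, then $\sum_{j\ge1}\sqrt{k_j}\,\tau(k_j)\le7r$.

*Proof.* The first claim holds because $w_i\le r/k$ for $i>k$.

Let $m_l$ be the sum of the loads with ranks in $(k_{l-1},k_l]$. The next $k_l$ loads are each at most $2m_l/k_l$, so their Euclidean norm is at most $2m_l/\sqrt{k_l}$. Thus
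$$\sum_{j\ge1}\sqrt{k_j}\,\tau(k_j)\le2\sum_{l\ge1}m_l\sum_{j\le l}2^{(j-l)/2}\le7r.\qquad∎$$

## IV. Discovery Algorithms

Both algorithms shrink the candidate set while losing at most $\epsilon/2$. By Lemma 1, exhaustive search in the remaining set then reaches size $k^*$. Below, $C$ denotes a sufficiently large absolute constant.

### A. THIN: Random Deletion

THIN uses a *menu* of pairs $(\delta,t)$, each consisting of a deletion rate and a tolerated loss. The menu depends on $s=|S|$.

> **Algorithm 1: THIN**
>
> 1. Set $S\leftarrow V$.
> 2. If the menu is empty, return $S$. Otherwise pick $(\delta,t)$ uniformly from it.
> 3. Form $D$ by including each element of $S$ independently with probability $\delta$.
> 4. If $|D|\ge\delta|S|/2$ and $u(S\setminus D)\ge u(S)-t$, accept the deletion and set $S\leftarrow S\setminus D$.
> 5. Go to step 2.

**Menu for $\nu>1$.** Put
$$a=(48r)^\nu,\qquad k_0=\Big\lceil\Big(\frac{16a}{(\nu-1)\epsilon}\Big)^{1/(\nu-1)}\Big\rceil,\qquad K=\big\lceil k_0(2\ln n)^{1/(\nu-1)}\big\rceil .$$
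Let $k=\min(K,\lfloor s/64\rfloor)$. If $k>k_0$, the menu is the single pair $(1/k,\ 2ak^{-\nu})$. Otherwise it is empty.

**Menu for $\nu=1$.** Put
$$\lambda=\big\lceil C(r\ln n/\epsilon)^{2/3}+C(r/\epsilon)^2\ln^2(2r/\epsilon)\big\rceil. \tag{2}$$
The menu is empty if $s<128r\lambda$. Otherwise let $J=\min(\lambda,\lfloor\log_2(s/(64r\lambda))\rfloor)$. The menu then consists of
$$\delta_j=\frac{2^{-j}}r,\qquad t_j=\frac{336\,r\delta_j}{J\sqrt\lambda}\qquad(1\le j\le J).$$

### B. PIN: Protecting Influential Augmentations

PIN handles concave Lipschitz scores. For $T\subseteq S$, let $R_p$ contain $T$ and each element of $S\setminus T$ independently with probability $p$. For $i\in S\setminus T$, define
$$F_T(p)=\mathbb E\,u(R_p),\qquad I_T(i,p)=\mathbb E\big[u(R_p\cup\{i\})-u(R_p\setminus\{i\})\big].$$
We call $I_T(i,p)$ the *influence* of $i$. Set
$$\gamma=\frac{\epsilon}{4000\,r\ln n},\qquad \alpha=\frac{\gamma^2}{4r},\qquad g=\Big\lceil\frac{C\ln(2|\mathcal H|)}{\alpha\gamma^2}\Big\rceil .$$
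An upper bound on $|\mathcal H|$ can be used here. Let $p_0=1-1/(2r),\dots,p_g=1-\alpha$ be equally spaced, with spacing $\Delta$. Put $\iota=r^2\gamma^3\Delta^3$ and $P=2(g+1)/(\alpha\iota)$.

> **Algorithm 2: PIN**
>
> 1. Set $S\leftarrow V$.
> 2. If $|S|\le4P$, return $S$. Otherwise set $T\leftarrow\emptyset$.
> 3. Estimate all $I_T(i,p_j)$ to within $\iota/4$. If some estimate exceeds $3\iota/4$, add one such $i$ to $T$ and repeat this step.
> 4. Draw $R=R_{p_0}$ until $|S\setminus R|\ge|S|/(4r)$ and $u(R)\ge u(S)-368\gamma$.
> 5. Set $S\leftarrow R$ and go to step 2.

**Influence estimation.** One batch of queries serves all candidates, because
$$I_T(i,p)=\frac{\mathbb E\big[u(R_p)(\mathbf 1[i\in R_p]-p)\big]}{p(1-p)} .$$
By Hoeffding's inequality, $O((\alpha\iota)^{-2}\log(n/\rho))$ queries estimate all influences at one grid point, with failure probability at most $\rho$.

## V. Performance Guarantees

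### A. Hardness

Both lower bounds allow outputs as large as $\sqrt n$. They use $r=1$ and the fixed base predictors $0,e_1,\dots,e_n$ of Section II-C. Only the score is hidden, so data profiles cannot help. The scores are random, so it suffices to defeat deterministic algorithms.

**Notation.** A *codebook* $\mathcal C$ is a finite set of pairs $(c,v)\in\mathbb R_{\ge0}^V\times[0,1]$ that includes $(0,0)$. Its *mass* is the largest $\|c\|_1$. Write $c_{\setminus S}$ for $c$ with the coordinates in $S$ set to zero, and define
$$u_{\mathcal C}(S)=\max_{(c,v)\in\mathcal C}\big(v-\|c_{\setminus S}\|^\nu\big).$$

If $\nu\le1$ and the mass is at most 1, then $u_{\mathcal C}$ is the utility of an ensemble task of regularity $\nu$. Indeed, take $\Psi(f)=\max_{(c,v)}(v-\|f-c\|^\nu)_+$, and note that the distance from $c$ to $\operatorname{conv}\mathcal H_S$ is $\|c_{\setminus S}\|$.

For an integer $N$, define the ramp
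$$\ell(s)=\begin{cases}0&s\le N,\\ \log_N(s/N)&N<s<N^2,\\ 1&s\ge N^2.\end{cases}$$
Lemma 4 below provides a random codebook of small mass whose utility on any fixed set $A$ is almost always exactly $\eta\,\ell(|A|)$. Its answers then give no hint of which augmentations to keep.

**Theorem 1.** Let $\nu=1$, let $n$ be large, and let $(\ln n)^{-1/2}\le\epsilon\le1/8$. Returning an $\epsilon$-optimal set of size at most $\sqrt n$ with probability $2/3$ requires $\exp(\Omega((\ln n/\epsilon)^{2/3}))$ queries.

*Proof.* We stack many ramps, each on a hidden random subset of the candidates.

*Parameters.* Let $N=\lceil\exp(c_0(\ln n/\epsilon)^{2/3})\rceil$ for a small constant $c_0>0$. With $C_1$ from Lemma 4, put
$$\lambda=4\ln N,\qquad\eta=\frac1{2C_1\sqrt\lambda},\qquad M=\lceil2\epsilon/\eta\rceil .$$
For large $n$ we have $2\epsilon\le M\eta\le1/2$. Moreover $M\ln N=O(\epsilon\ln^{3/2}N+\ln N)$, so a small $c_0$ ensures $N^{3M}\le\sqrt n$.

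*Construction.* For $1\le t\le M$, let $\beta_t=N^{3(M-t+1)}/n$. Draw independent sets $B_t,G_t\subseteq V$, each containing every candidate independently with probability $\beta_t$.

Given these sets, draw a codebook $\mathcal C_t$ on $B_t$ from Lemma 4. It has mass at most $1/2$ and failure probability at most $1/N$ per fixed set. Let $\mathcal C$ consist of $(0,0)$ and all pairs
$$\big(c+\tfrac12e_i,\ (t-1)\eta+v\big),\qquad 1\le t\le M,\quad(c,v)\in\mathcal C_t,\quad i\in G_t. \tag{3}$$
Its mass is at most 1. We compare $u=u_{\mathcal C}$ with
$$\phi(S)=\eta\sum_{t=1}^M\ell_t,\qquad\text{where }\ell_t=\ell(|S\cap B_t|).$$

*Typical sets.* Put $x_t=\beta_t|S|$. Call $S$ typical if, for every $t$,
$$x_t\le N/2\ \Rightarrow\ \ell_t=0,\qquad x_t\ge2N^2\ \Rightarrow\ \ell_t=1 .$$
By Chernoff bounds, a fixed $S$ is atypical with probability at most $Me^{-N/6}$. Since $x_{t-1}=N^3x_t$, a typical set satisfies
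$$x_t\ge2/N\ \Rightarrow\ \ell_1=\dots=\ell_{t-1}=1. \tag{4}$$

*Agreement on typical sets.* Fix the sets $B_t$ and a typical $S$. Except with probability $3M/N$, the following hold for every $t$:

- The conclusion of Lemma 4 holds for $\mathcal C_t$ and $S\cap B_t$.
- If $x_t>N/2$, then $S$ meets $G_t$.
- If $x_t<2/N$, then $S$ misses $G_t$.

We show that these events imply $u(S)=\phi(S)$.

Consider a pair in (3). If $i\notin S$, its penalty is at least $1/2\ge M\eta$, so it contributes at most zero. If $i\in S$, then $x_t\ge2/N$. The pair then contributes at most $\eta(t-1+\ell_t)$, which is at most $\phi(S)$ by (4). Hence $u(S)\le\phi(S)$.

Conversely, suppose $\phi(S)>0$, and let $t$ be the largest index with $\ell_t>0$. Typicality gives $x_t>N/2$. So $S$ contains some $i\in G_t$, and $\phi(S)=\eta(t-1+\ell_t)$ by (4). Lemma 4 supplies a pair $(c,\eta\ell_t)\in\mathcal C_t$ supported in $S$. The corresponding pair in (3) shows that $u(S)\ge\phi(S)$.

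*Adaptivity.* Fix a deterministic algorithm with $Q\le\sqrt N$ queries. The function $\phi$ takes values in a fixed set of size at most $N^{2M}\le n$. Over all sequences of such answers, the algorithm's queries and outputs, together with $V$, comprise at most $n^{Q+1}$ sets. All of them are typical except with probability
$$n^{Q+1}Me^{-N/6}=o(1),$$
because $\ln n=O(\ln^{3/2}N)$ and $M=O(\sqrt{\ln N})$.

Condition on sets $B_t$ for which this holds. The run against $\phi$ is now fixed. Except with probability $3M(Q+2)/N=o(1)$, the functions $u$ and $\phi$ agree on its queries, on its output and on $V$. The run against $u$ is then identical.

Finally, $\beta_Mn=N^3$ gives $\phi(V)=M\eta\ge2\epsilon$. A typical set of size at most $\sqrt n$ has all $x_t\le1$, and hence has $\phi=0$. The algorithm therefore succeeds with probability $o(1)$. ∎

**Theorem 2.** Fix $\nu<1$ and a sufficiently small $\epsilon>0$. Returning an $\epsilon$-optimal set of size at most $\sqrt n$ with probability $2/3$ requires $n^{\Omega_\nu(\epsilon^{-2/\nu})}$ queries.

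*Proof.* Apply Lemma 4 on $V$ with
$$N=\lfloor\sqrt n\rfloor,\qquad\eta=2\epsilon,\qquad\lambda=C_\nu^{-2}\eta^{-2/\nu}\ln N .$$
The mass is at most 1, and $\lambda\ge12\ln N$ for small $\epsilon$.

Run a deterministic algorithm with $Q\le e^{\lambda/2}$ queries against $\eta\,\ell(|S|)$. Except with probability $(Q+2)N^3e^{-\lambda}=o(1)$, the true utility agrees with this function on the queries, on the output and on $V$. In that case $u(V)=2\epsilon$, while an output of size at most $\sqrt n$ has utility zero. ∎

**Lemma 4.** Let $\nu\le1$, $N\ge10$, $\lambda\ge\ln N$, $0<\eta\le1$ and $B\subseteq V$. There is a random codebook $\mathcal C$ supported on $B$, with values at most $\eta$, whose mass is at most
$$C_1\eta\sqrt\lambda\quad\text{if }\nu=1,\qquad\qquad C_\nu\eta^{1/\nu}\sqrt{\lambda/\ln N}\quad\text{if }\nu<1,$$
where $C_\nu$ depends only on $\nu$. For each fixed $A\subseteq B$, with probability at least $1-N^3e^{-\lambda}$, we have $u_{\mathcal C}(A)=\eta\,\ell(|A|)$, and a pair supported in $A$ attains this value.

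*Proof.* Let $J=\lceil\log_2(N^2\ln N)\rceil\le N$. For $1\le j\le J$, put
$$d_j=2^{-j}\ln N,\qquad a_j=\frac{16\sqrt\lambda\,(2^{1-j}\eta)^{1/\nu}}{\min(d_j,\sqrt{d_j})}.$$
For each integer $s\in(N,N^2]$, draw the families $\mathcal F(s,d_j)$ of Lemma 5. Besides $(0,0)$, the codebook contains all pairs
$$\Big(\sum_{j=1}^Ja_jc_j,\ \eta\,\ell(s)\Big),\qquad c_j\in\mathcal F(s,d_j).$$

Its mass is at most
$$\sum_ja_j\le16\sqrt\lambda\,(2\eta)^{1/\nu}\sum_{j=1}^J2^{-j/\nu}\Big(\frac{2^j}{\ln N}+\frac{2^{j/2}}{\sqrt{\ln N}}\Big).$$
For $\nu=1$ the last sum is $O(1)$, since $J=O(\ln N)$. For $\nu<1$ both series are geometric, and the sum is $O_\nu(1/\sqrt{\ln N})$.

Fix $A$. With probability at least $1-N^3e^{-\lambda}$, every applicable conclusion of Lemma 5 holds. If $|A|>N$, part (a) with $s=\min(|A|,N^2)$ gives a pair supported in $A$ of value $\eta\,\ell(|A|)$. If $|A|\le N$, the pair $(0,0)$ does so.

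It remains to bound the pairs with $x=\ell(s)-\ell(|A|)>0$. For these,
$$x\ln N=\ln\frac{s}{\max(|A|,N)}\ge N^{-2},$$
so some $j\in\{1,\dots,J\}$ has $2^{-j}\le x\le2^{1-j}$. Then $|A|\le se^{-d_j}$. All vectors are nonnegative, so part (b) shows that the penalty is at least
$$\big(a_j\|(c_j)_{\setminus A}\|\big)^\nu\ge2^{1-j}\eta\ge\eta x.$$
The pair therefore contributes at most $\eta\,\ell(|A|)$. ∎

**Lemma 5.** Let $s\ge1$ be an integer, $\lambda\ge1$ and $0<d\le\lambda$. There is a random finite family $\mathcal F(s,d)$ of probability vectors on $B$ such that, for every fixed $A\subseteq B$, each of the following holds with probability at least $1-e^{-\lambda}$.

(a) If $|A|\ge s$, then some member is supported in $A$.

(b) If $|A|\le se^{-d}$, then every member $c$ has $\|c_{\setminus A}\|\ge\min(d,\sqrt d)/(16\sqrt\lambda)$.

*Proof.* Let $k=\lceil12\lambda/d\rceil\le13\lambda/d$ and $\bar d=\min(d,1)$. For (b), it suffices to show that $\|c_{\setminus A}\|^2\ge\bar d/(18k)$.

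If $k>s/2$, take the uniform vectors on all $s$-subsets of $B$. Part (a) is clear. In (b), at least $s\bar d/2$ coordinates lie outside $A$, so the squared norm is at least $\bar d/(2s)\ge\bar d/(4k)$.

Now let $k\le s/2$. Put $q=k/(4s)$ and $\pi=\Pr[\operatorname{Bin}(s,q)\ge k]$. Draw $\lceil\lambda/\pi\rceil$ independent subsets of $B$, each containing every element independently with probability $q$. Take the uniform vectors on all $k$-subsets of these sets. Part (a) fails with probability at most $(1-\pi)^{\lambda/\pi}\le e^{-\lambda}$.

For (b), we may assume $A\ne\emptyset$ and write $|A|=s'=se^{-d'}$ with $d'\ge d$. Let $b(s,j)=\Pr[\operatorname{Bin}(s,q)=j]$. For $j\ge2k/3$,
$$\frac{b(s',j)}{b(s,j)}\le\Big(\frac{s'}s\Big)^j(1-q)^{-(s-s')}\le e^{-d'j+d'k/3}\le e^{-dk/3}.$$
For $j<k$,
$$\frac{b(s,j)}{b(s,j+1)}=\frac{(j+1)(1-q)}{(s-j)q}\le8.$$
So each unit decrease of the threshold below $k$ multiplies the upper tail of $\operatorname{Bin}(s,q)$ by at most 9. With $t=\lfloor\bar dk/18\rfloor$, we get
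$$\Pr[\operatorname{Bin}(s',q)\ge k-t]\le e^{-dk/3}\,9^t\pi\le e^{-dk/6}\pi\le e^{-2\lambda}\pi .$$

Except with probability $(\lambda+1)e^{-2\lambda}\le e^{-\lambda}$, every drawn set therefore has fewer than $k-t$ elements in $A$. Each member of the family then has at least $t+1\ge\bar dk/18$ coordinates outside $A$, each equal to $1/k$. ∎

### B. Guarantees for THIN

Bounds on expected query counts become worst-case bounds by truncating the run.

**Theorem 3.** Let $1<\nu\le2$. THIN returns an $(\epsilon/2)$-optimal set of size $O(k_0)$, using $O(K\log n)$ queries in expectation. This remains true if the answers come from any fixed function within $\xi=aK^{-\nu}/2$ of $u$, monotone or not. In particular, for $\nu=2$ the size, expected queries and tolerated error are
$$O\Big(\frac{r^2}\epsilon\Big),\qquad O\Big(\frac{r^2\log^2n}\epsilon\Big),\qquad\Theta\Big(\frac{\epsilon^2}{r^2\log^2n}\Big).$$

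*Proof.* Every trial has $k>k_0\ge48r$ and $\delta=1/k$. By Lemma 3, Lemma 6 below applies with $b\le48r/k$. Since $b^\nu+2\xi\le2ak^{-\nu}$, each trial is accepted with probability at least $e^{-2}/2$.

An accepted deletion with $k=K$ multiplies $|S|$ by at most $1-1/(2K)$. There are at most $3K\ln n$ of these, and their tolerances sum to at most
$$6aK^{1-\nu}\ln n\le3ak_0^{1-\nu}\le3\epsilon/16 .$$

An accepted deletion with $k=\lfloor|S|/64\rfloor<K$ removes at least 32 elements, so each such $k$ is used at most twice. These tolerances sum to at most
$$4a\sum_{k>k_0}k^{-\nu}\le\frac{4ak_0^{1-\nu}}{\nu-1}\le\epsilon/4 .$$

The reported utilities telescope, and the errors at the two ends add at most $2\xi\le\epsilon/16$. The total loss is thus at most $\epsilon/2$. There are $O(K\log n)$ accepted deletions, and the final size is below $64(k_0+1)$. ∎

The cost of a final exhaustive search does not depend on $n$, so this proves the first row of the table.

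**What if utility is measured on held-out data?** Suppose the base predictors take values in $[-1,1]$ and the loss is bounded, Lipschitz and smooth. On $m$ independent rows, with probability $0.99$, empirical scores are within $O(\sqrt{\log(2|\mathcal H|)/m})$ of population scores, uniformly on $\operatorname{conv}\mathcal H$ [8]. The validation score of the training optimum is then equally close to the population utility, for all $S$ at once. So $O(\xi^{-2}\log(2|\mathcal H|))$ rows suffice for Theorem 3.

**What if the whole repository cannot be joined?** For smooth concave scores, width can be traded for queries.

**Corollary 1.** Let $\Psi$ be concave with $\nu=2$, and let $r\le m\le n$. An $\epsilon$-optimal set of size $O(r^2/\epsilon^2)$ can be found with
$$O(m^r/\epsilon+r^2\epsilon^{-3}\log^2n)$$
expected queries, each on at most $r\lceil n/m\rceil+O(r^2/\epsilon^2)$ augmentations.

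*Proof.* Split $V$ into $m$ nearly equal blocks, and start from $T=\emptyset$. In each round, query $T$ together with every union of $r$ blocks. Replace $T$ by the output of THIN on the best of these sets, run so as to lose at most $\epsilon^2/32$.

The analysis is the usual one for greedy selection [3]. Let $f$ be optimal for $T$, and let $\Gamma=u(V)-u(T)$. By concavity, some $h$ has $\langle\nabla\Psi(f),h-f\rangle\ge\Gamma$. Moving a fraction $\Gamma/8$ of the way to $h$ gains at least $\Gamma^2/16$, and some queried set contains $\sigma(h)$.

While $\Gamma>\epsilon$, a round thus reduces $\Gamma$ by at least $\Gamma^2/32$, and raises $1/\Gamma$ by at least $1/32$. Return the best set $T$ seen in $\lceil32/\epsilon\rceil$ rounds. ∎

**Theorem 4.** Let $\nu=1$. THIN followed by exhaustive search returns an $\epsilon$-optimal set of size at most $k^*$, using $e^{O(\lambda)}$ expected queries, with $\lambda$ as in (2). For fixed $r$, this matches Theorem 1 whenever $(\ln n)^{-1/3}\le\epsilon\le1/8$.

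*Proof.* Let $k_j=\lambda/\delta_j=2^jr\lambda$, which is at most $|S|/64$ for $j\le J$. By Lemma 3, some $j\le J$ has $\sqrt{k_j}\,\tau(k_j)\le7r/J$. For that index,
$$48\sqrt{\delta_j}\,\tau(k_j)\le t_j\le168/\sqrt\lambda\le1 .$$
By Lemma 6, each trial is accepted with probability at least $e^{-2\lambda}/(2\lambda)$.

An accepted deletion at rate $\delta$ multiplies $|S|$ by at most $e^{-\delta/2}$. The accepted rates therefore sum to at most $2\ln n+1$. For any one value $J<\lambda$, the sizes lie within a factor of two, so the corresponding rates sum to at most 2. The total loss is at most
$$336r\Big(\frac{2\ln n+1}{\lambda^{3/2}}+\frac{2(1+\ln\lambda)}{\sqrt\lambda}\Big)\le\epsilon/2 .$$

Every rate is at least $2^{-\lambda}/r$. Hence there are $O(r2^\lambda\ln n)$ accepted deletions, and $e^{O(\lambda)}$ expected trials. The final search costs at most $(128r\lambda)^{k^*}=e^{O(\lambda)}$ queries. ∎

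**Lemma 6.** Let $\tau$ refer to an optimal distribution for $S$. Suppose that $\delta\le1/(2r)$, $\delta|S|\ge64$, $k\le|S|/4$ and $b:=48\sqrt\delta\,\tau(k)\le1$. With probability at least $e^{-2\delta k}/2$, a random deletion $D$ at rate $\delta$ satisfies
$$|D|\ge\delta|S|/2\qquad\text{and}\qquad u(S\setminus D)\ge u(S)-b^\nu .$$

*Proof.* The set $D$ misses the $k$ most loaded elements with probability $(1-\delta)^k\ge e^{-2\delta k}$. Condition on this event.

Then $|D|$ has mean at least $3\delta|S|/4$ and variance at most $\delta|S|$. By Chebyshev's inequality, $|D|<\delta|S|/2$ has probability at most $1/4$.

Apply Lemma 2 to the remaining elements. By Markov's inequality, $X>b$ has probability at most $1/4$. If $X\le b<2$, some predictor survives, and (1) gives the utility bound. ∎

### C. Guarantees for PIN

**Theorem 5.** Let $\Psi$ be concave with $\nu=1$. With probability at least $2/3$, PIN returns an $(\epsilon/2)$-optimal set. Its output size and its number of queries are polynomial in $r$, $1/\epsilon$, $\log n$ and $\log(2|\mathcal H|)$.

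*Proof.* First assume that all estimates are accurate.

Adding $i$ to $T$ increases each $F_T(p_j)$ by $(1-p_j)I_T(i,p_j)\ge0$. For the element chosen in step 3, one of these increases exceeds $\alpha\iota/2$. The sum $\sum_jF_T(p_j)$ lies in $[0,g+1]$, so step 3 ends with $|T|\le P$. At that point all influences on the grid are at most $\iota$.

By Lemma 7 below and Markov's inequality, for each $j$,
$$\Pr\big[\,|u(R_{p_j})-F_T(p_j)|>76r\gamma\Delta\,\big]\le1/4 .$$
Couple two adjacent grid points as in Lemma 8. The three failure probabilities sum to at most $1/4+1/4+1/5<1$, so
$$F_T(p_j)-F_T(p_{j-1})\le(76+76+20)\,r\gamma\Delta .$$
Since $g\Delta\le1/(2r)$, these increments sum to at most $86\gamma$. Lemma 2 gives $u(S)-F_T(p_g)\le12\sqrt{\alpha r}=6\gamma$. Hence
$$u(S)-F_T(p_0)\le92\gamma .$$

The loss $u(S)-u(R)$ in step 4 is nonnegative, so it exceeds $368\gamma$ with probability at most $1/4$. As $|S|>4P\ge128r$, the size condition fails with probability at most $1/4$, by the calculation in Lemma 6. Step 4 thus takes at most two draws in expectation.

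Each pass multiplies $|S|$ by at most $1-1/(4r)$. There are at most $5r\ln n$ passes, and the total loss is at most $1840\,r\gamma\ln n\le\epsilon/2$.

The run uses $O(rPg\log n)$ batches of estimates. Choose $\rho$ so that all of them are accurate with probability $9/10$. The quantities $P$, $g$, $1/\alpha$, $1/\iota$ and $1/\rho$ are polynomial in the stated parameters. Truncating the run at a sufficiently large polynomial budget costs at most another $1/10$ in success probability. ∎

For fixed $r$ and $\epsilon$, a final exhaustive search is polynomial in the output size. This proves the second row of the table.

**Lemma 7.** Let $p\ge1-1/(2r)$. If $I_T(i,p)\le\iota$ for all $i\in S\setminus T$, then
$$\mathbb E|u(R_p)-F_T(p)|\le19(r\iota)^{1/3}.$$

*Proof.* We approximate $u$ by a shallow decision tree. Write $R=R_p$, fix an optimal distribution $\mu_R$ for each outcome, and put $\zeta=(r\iota)^{2/3}$.

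Reveal memberships in $R$ adaptively. As long as some unrevealed $i\in S\setminus T$ has conditional expected load above $\zeta$, reveal the first such $i$. Let $i_1,\dots,i_\Lambda$ be the revealed elements, and let $\mathcal L$ be the final transcript. The event $\Lambda\ge t$ and the index $i_t$ are determined before step $t$, so
$$\zeta\,\mathbb E\Lambda\le\mathbb E\sum_{t\le\Lambda}w_{i_t}(\mu_R)\le r .$$

Let $\bar u=\mathbb E[u(R)\mid\mathcal L]$ and $\bar\mu=\mathbb E[\mu_R\mid\mathcal L]$. By concavity, the mean of $\bar\mu$ has score at least $\bar u$. No predictor in its support reads an element revealed to be absent.

Given $\mathcal L$, the unrevealed elements of $S\setminus T$ are absent independently with probability $1-p\le1/(2r)$. Their squared loads under $\bar\mu$ sum to at most $\zeta r$. Lemma 2 and the Lipschitz property give $\mathbb E(\bar u-u(R))_+\le9\sqrt\zeta$. Since $\bar u-u(R)$ has mean zero,
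$$\mathbb E|u(R)-\bar u|\le18\sqrt\zeta .$$

Next we use the hybrid argument of O'Donnell, Saks, Schramm and Servedio [9]. Let $Z_t$ be $R$ with the memberships of $i_1,\dots,i_t$ replaced by those in an independent copy of $R$.

Condition on the first $t-1$ answers and on $\Lambda\ge t$. Then $Z_{t-1}$ has the law of $R_p$, and $Z_t$ arises from it by resampling the membership of $i_t$. By monotonicity, the expected absolute change in utility is $2p(1-p)I_T(i_t,p)\le\iota$.

Given $\mathcal L$, the set $Z_\Lambda$ also has the law of $R_p$. Therefore
$$\mathbb E|\bar u-F_T(p)|\le\mathbb E|u(R)-u(Z_\Lambda)|\le\iota\,\mathbb E\Lambda\le r\iota/\zeta .$$
Adding the two bounds proves the lemma. ∎

**Lemma 8.** Let $p'<p$ be adjacent grid points. There is a coupling of $R'=R_{p'}$ and $R=R_p$ under which $u(R)-u(R')\le20r\gamma\Delta$ with probability at least $4/5$.

*Proof.* Let $R=R'\cup W$, where $W$ is independent of $R'$ and contains each element of $S\setminus T$ independently with probability $q=\Delta/(1-p')$.

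*An optimality certificate.* Extend $\Psi$ to the span of $\mathcal H$ by $x\mapsto\max_{y\in\operatorname{conv}\mathcal H}(\Psi(y)-\|x-y\|)$. This extension is concave and 1-Lipschitz. Let $f$ be optimal for $R'$. By the optimality condition for concave maximization [10, Thm. 27.4], there is a supergradient $z$ at $f$ with
$$\|z\|\le1,\qquad\langle z,h-f\rangle\le0\quad\text{for all }h\in\mathcal H_{R'} .$$
Choose $f$ and $z$ as functions of $R'$. We show that, with probability at least $9/10$,
$$\langle z,h-f\rangle\le\gamma\quad\text{for all }h\in\mathcal H_R. \tag{5}$$

*A small family of separators.* Novikoff's theorem [11] states that if labelled vectors of norm at most $A$ are separated with margin $\kappa$ by a unit vector, then a signed sum of at most $(A/\kappa)^2$ of them, with repetition, also separates them.

Apply it to the vectors $(h,1)$. Label $h$ positive if $\langle z,h-f\rangle>\gamma$, and negative if $\langle z,h-f\rangle\le0$. The vector $(z,-\langle z,f\rangle-\gamma/2)$ has norm at most 2, so the margin is at least $\gamma/4$.

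Consequently there is a family $\mathcal E$ of at most $(2|\mathcal H|+1)^{32/\gamma^2}$ subsets of $\mathcal H$, independent of $z$ and $f$, such that some $E\in\mathcal E$ contains every positive predictor and no negative one.

*Each separator is rarely critical.* Fix $E\in\mathcal E$, and put
$$\pi(A)=\Pr_W[\mathcal H_{A\cup W}\cap E\ne\emptyset].$$
Call $A$ *critical* for $E$ if $\mathcal H_A\cap E=\emptyset$ and $\pi(A)\ge1/20$.

Let $m=\lfloor1/(4rq)\rfloor$. Generate $R'$ as $R^0\cup W_1\cup\dots\cup W_m$, where all the sets are independent, the $W_l$ are copies of $W$, and $R^0$ has the law of $R_{p''}$ with $(1-p'')(1-q)^m=1-p'$. This is possible because $(1-q)^m\ge3/4$ and $p'\ge1/2$. Since $p'\le p''+mq$, we have $p''/p'\ge1-1/(2r)$.

Given $R'$, any $r$ or fewer of its elements thus all lie in $R^0$ with probability at least $1/2$. It follows that $\mathbb E[\pi(R^0)\mid R']\ge\pi(R')/2$. For critical $R'$, this implies
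$$\Pr[\pi(R^0)\ge1/80\mid R']\ge1/80 .$$

On the other hand, fix $R^0$ with $\pi(R^0)\ge1/80$. For $R'$ to be critical, none of the $m$ sets $R^0\cup W_l$ may support a member of $E$. This has probability at most $e^{-m/80}$. Combining the two estimates gives
$$\Pr[R'\text{ is critical for }E]\le80e^{-m/80}.$$
Since $q\le\Delta/\alpha$, we have $m\ge\lfloor\alpha g/2\rfloor$. By the choice of $g$, the last bound is at most $1/(20|\mathcal E|)$.

*Conclusion.* With probability at least $19/20$, the set $R'$ is critical for no member of $\mathcal E$. The member that corresponds to $(z,f)$ is disjoint from $\mathcal H_{R'}$, so it then has $\pi(R')<1/20$. This proves the claim about (5).

Let $\mu$ be optimal for $R$, chosen as a function of $R$. Under (5), concavity gives
$$u(R)-u(R')\le\sum_h\mu_h\langle z,h-f\rangle\le\gamma\,\mu(\mathcal H_R\setminus\mathcal H_{R'}).$$
Given $R$, each of its elements is missing from $R'$ with probability at most $\Delta/p\le2\Delta$. The last mass therefore has expectation at most $2r\Delta$, and it exceeds $20r\Delta$ with probability at most $1/10$. ∎

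## VI. Related Work

**Data Discovery.** The query model and the aim of logarithmic query complexity come from METAM [1]. ARDA [12] selects augmentations by feature ranking. METAM's guarantee keeps the solution size $k$ and loses a factor determined by curvature and the submodularity ratio [13]. Our guarantees compete with the whole repository and fix the size in terms of $\epsilon$. This is why they are consistent with the lower bound of Peng and Rubinstein [2].

**Certificates and Group Testing.** The closest query bounds are those of Blanc, Koch, Lange and Tan [4] and of Gupta and Manoj [5]. They find certificates of a monotone function with $O(k^8\log n)$ and $O(k\log n)$ queries respectively, provided every input has an exact certificate of size $k$. Ensemble utilities have only approximate certificates, and Theorems 1 and 2 show that these are not enough. PIN follows [4] in fixing influential variables, estimating influences from shared samples, and using the inequality of [9]. The delete-and-test loop of THIN resembles delta debugging [14].

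**Feature Selection.** Zhou et al. [15] use group tests under a separability condition on the score. Liu and Zheng [16] recover relevant features from black-box predictions under sparsity and signal-strength conditions. Neither kind of condition is needed here.

**Sparse Approximation.** Algorithmic forms of Maurey's lemma use gradients, linear optimization or scans of the candidates [3], [17]. We know of no earlier sublinear bound for ensemble tasks that uses only the optimal values of subsets.

**Proof Techniques.** Covering linear predictors through mistake bounds is due to Zhang [18], and splitting a random set into independent pieces is the standard sprinkling method. Hiding an instance behind a function of cardinality is a familiar way to prove value-query lower bounds [19], [20]. The multiscale codebook of Lemma 4 achieves this under a norm budget.

## VII. Conclusions

For ensemble tasks, the worst-case cost of goal-oriented discovery is governed by the score. Smooth scores and concave Lipschitz scores allow polylogarithmic search on every repository. General Lipschitz scores cost $\exp(\Theta(\log^{2/3}n))$ queries, and rougher scores require essentially exhaustive search.

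These results are theoretical. The constants are large, the polynomial in Theorem 5 has high degree, and the hard scores are built for the proofs. A heuristic trainer is covered only when its answers meet the error bound of Theorem 3. The exact power of $\log n$ in the polylogarithmic cases remains open, and for $\nu=2$ it lies between one and two.
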